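# Optimal AURC Guarantees for the Consistency Ranking Loss Using Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency ranking loss trains a confidence estimator to imitate training consistency, a score that needs no labels. Li, Hu and Chen (2023) showed that the two scores differ in area under the risk-coverage curve (AURC) by at most $m\ell/\delta$. Here $m$ is the sample size, $\ell$ is the loss divided by $m^2$, and $\delta$ is a minimum consistency gap that depends on the labels. In this paper, we improve the bound to $2\ln 2\sqrt{\ell/\delta}$, where the constant is optimal. We then remove both the labels and $\delta$: for every consistency vector and every loss value, we determine the worst possible AURC difference, up to absolute constant factors in the difference and in the loss. When the consistency values have density at most $B$, this gives the bound $(12B\ell)^{1/3}$, whose exponent is optimal.

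## 1 Introduction

A confidence estimator is useful when it ranks correct predictions above wrong ones, and AURC is the standard measure of this ability. When labels are scarce, Li, Hu and Chen (2023) propose to learn the estimator $\kappa$ from training consistency $c$, the fraction of consecutive epochs on which the prediction for a sample stays the same. Their main theorem controls the effect of replacing $c$ by $\kappa$:

$$
|\mathrm{AURC}(c)-\mathrm{AURC}(\kappa)|\le \frac{\mathcal L_{cons}}{m\delta}. \tag{1}
$$

Here $\mathcal L_{cons}$ is their consistency ranking loss, and $\delta=\min D_c$ is the smallest consistency gap among certain adjacent pairs of a correct and a wrong sample.

This guarantee has two limitations. First, the loss is a sum over pairs, so its natural scale is $\ell=\mathcal L_{cons}/m^2$. The right side of (1) equals $m\ell/\delta$, which says nothing unless $\ell<\delta/m$. Second, $\delta$ depends on the labels, which are the missing information in semi-supervised learning. A single near-tie can also make it arbitrarily small.

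In this paper, we remove both limitations.

- Theorem 1 uses the same quantities as (1) and is never weaker. It gives the bound $2\ln2\sqrt{\ell/\delta}$, with the best possible constant.
- Theorem 2, our main result, gives a bound computed from $c$ and the loss alone. It is optimal up to absolute constants for each individual vector $c$, including vectors with ties.
- Corollary 3 gives the sharp rate $(B\ell)^{1/3}$ under a density condition that can be checked without labels.

**Related work.** AURC and its excess version E-AURC are due to Geifman et al. (2019). The consistency ranking loss builds on the correctness ranking loss of Moon et al. (2020). To our knowledge, (1) has not been improved since it appeared. Franc et al. (2023) study a pairwise proxy for AURC that uses labels. The expression of AURC through harmonic rank weights appears in Traub et al. (2024) and Zhou et al. (2025). Kuboyama (2026) studies how many labels are needed to certify a choice between selective predictors.

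Other work compares ranking metrics with each other. Mihelich et al. (2024) find the extreme precision-recall areas for a given ROC area, which is close in spirit to the second step of Theorem 1. Pu et al. (2026) study regret transfer between metrics. Bounding rank displacement by inversions goes back to Diaconis and Graham (1977), with weighted versions by Kumar and Vassilvitskii (2010). We use this idea for the upper bound in Theorem 2. Our density condition is an empirical analogue of the noise conditions of Clémençon et al. (2008). The score exchange in Appendix A.2 adapts a step in the proof of (1).

## 2 Displacement – a Label-Free Surrogate of the AURC Difference

A sample can lose rank only when other samples overtake it, and each overtaking adds to the loss. In this section, we define the largest weighted loss of rank that a given budget can pay for.

**Notation.** Index the samples so that $c_1\ge\dots\ge c_m$. Write $(p,q]=\{p+1,\dots,q\}$ and $H_n=\sum_{r=1}^n1/r$, with $H_0=0$. A *group* is a maximal interval of indices with equal consistency, and $q_i$ is the last index in the group of $i$. A *cut* is an index $k<m$ with $c_k>c_{k+1}$.

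As in Li et al. (2023), a confidence estimator $\kappa$ takes distinct real values on the samples. Its loss is

$$
\mathcal L_{cons}=\sum_{i,j:\;c_i>c_j}\big((c_i-c_j)-(\kappa_i-\kappa_j)\big)_+ .
$$

**Definition: displacement function.** Call an integer vector $d$ *admissible* if $0\le d_i\le m-q_i$ for all $i$ and $d$ is nondecreasing on each group. Put

$$
\mathrm{value}(d)=\sum_{i=1}^m\sum_{u=1}^{d_i}\frac1{i+u-1},\qquad
\mathrm{price}(d)=\sum_{i=1}^m\sum_{u=1}^{d_i}(c_i-c_{q_i+u}).
$$

For $L\ge0$, define

$$
\Psi_c(L)=\max\{\mathrm{value}(d):\ d\text{ admissible},\ \mathrm{price}(d)\le L\}. \tag{2}
$$

One should read $d_i$ as the number of samples that overtake $i$. The price charges the $d_i$ smallest possible consistency gaps. The value adds the AURC weights of the positions through which $i$ falls.

**Computation.** For a group $G=(p,q]$ and an index $j>q$, let $t(G,j)$ count the $i\in G$ with $d_i\ge j-q$. These are the last $t(G,j)$ members of $G$. Hence

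$$
\mathrm{value}(d)=\sum_{G,j}\big(H_{j-1}-H_{j-1-t(G,j)}\big),\qquad
\mathrm{price}(d)=\sum_{G,j}t(G,j)\,(c_q-c_j). \tag{3}
$$

Each term of the value is convex in $t(G,j)\in\{0,\dots,|G|\}$. So for every $\lambda\ge0$,

$$
\Psi_c(L)\le\lambda L+\sum_{G=(p,q]}\ \sum_{j>q}\Big(H_{j-1}-H_{j-1-|G|}-\lambda|G|(c_q-c_j)\Big)_+ .
$$

After $T$ epochs, consistency values are multiples of $1/(T-1)$ in $[0,1]$, and this sum has at most $mT$ terms. In that case $\Psi_c(L)$ can also be computed exactly in time polynomial in $m$ and $T$, by dynamic programming over $i$, $d_i$ and the price spent.

## 3 Bounding the AURC Difference: Consistency Ranking Loss

### 3.1 Theoretical Guarantee with a Gap

**Definition of AURC.** Let $e_i=1$ if sample $i$ is wrongly classified and $e_i=0$ otherwise. A ranking $R$ is a permutation of $\{1,\dots,m\}$, with rank 1 the most confident. Put $E_R(r)=\sum_{i:R(i)\le r}e_i$. Then

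$$
\mathrm{AURC}(R)=\frac1m\sum_{r=1}^m\frac{E_R(r)}r=\frac1m\sum_{i=1}^m e_i\,(H_m-H_{R(i)-1}). \tag{4}
$$

The ranking $R_\kappa$ sorts by decreasing $\kappa$, and we write $E_\kappa$ for its error count. A ranking is *compatible* if it sorts by nonincreasing $c$.

We resolve ties in $c$ as Li et al. (2023) do. The ranking $R_c$ is a compatible ranking that minimizes the total distance in a matching between the ranks of correct samples under $R_c$ and under $R_\kappa$. On a line the order-preserving matching is optimal, and for a ranking $R$ its cost is $\sum_r|E_\kappa(r)-E_R(r)|$. Set

$$
h(r)=E_\kappa(r)-E_{R_c}(r),\qquad
\Delta=|\mathrm{AURC}(R_\kappa)-\mathrm{AURC}(R_c)|\le\frac1m\sum_{r=1}^m\frac{|h(r)|}{r}. \tag{5}
$$

E-AURC subtracts the same constant from both areas, so $\Delta$ is also the E-AURC difference. All our upper bounds hold for the right side of (5), which is the whole area between the two risk-coverage curves.

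**Definition 3.1** (Li et al., 2023). Let $\rho_1<\rho_2<\cdots$ and $\rho'_1<\rho'_2<\cdots$ be the ranks occupied by correct samples under $R_c$ and $R_\kappa$, respectively. Put $j_a=\rho_a+\operatorname{sign}(\rho'_a-\rho_a)$. The set $D_c$ consists of the gaps $|c_{\rho_a}-c_{j_a}|$ for which the sample of $R_c$-rank $j_a$ is wrong. Let $\delta=\min D_c$, with $\min\emptyset=\infty$.

We have $\delta>0$, since exchanging a tied pair of this kind would lower the matching cost.

The original definition does not specify which optimal matching to take, and we take the order-preserving one. A choice is necessary. For the patterns (correct, correct, wrong) and (wrong, correct, correct), the other optimal matching leaves $D_c$ empty although $\Delta>0$.

**Theorem 1.** *Let $N=\lfloor\mathcal L_{cons}/\delta\rfloor$. Then*

$$
\Delta\le\frac1m\min\{N,\ 2\ln2\,\sqrt N\}\le 2\ln 2\,\sqrt{\ell/\delta}.
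$$

*The constant $2\ln2$ cannot be lowered, even for $c$ and $\kappa$ with values in $[0,1]$.*

*Proof.* Appendix A.2 establishes the two inequalities

$$
\sum_r|h(r)|\le\frac{\mathcal L_{cons}}{\delta},\qquad
\sum_r\frac{|h(r)|}r\le2\ln2\,\Big(\sum_r|h(r)|\Big)^{1/2}. \tag{6}
$$

Since $\sum_r|h(r)|$ is an integer, it is at most $N$. Both bounds now follow from (5). Optimality is shown in Section 4.1. ∎

### 3.2 Theoretical Guarantee without Labels

Without labels, a guarantee must cover every error pattern. The best possible guarantee is therefore the following quantity.

**Definition 3.2.** Let $\omega_c(L)$ be the supremum of $\Delta$ over all $e\in\{0,1\}^m$ and all confidence estimators $\kappa$ with $\mathcal L_{cons}\le L$.

**Theorem 2.** *For every consistency vector $c$ and every $L\ge0$,*

$$
\omega_c(L)\ \le\ \frac{\Psi_c(L)}m\ \le\ 36\,\omega_c(9L).
$$

Thus $\Delta\le\Psi_c(\mathcal L_{cons})/m$ always holds. Conversely, no bound that uses only $c$ and the information $\mathcal L_{cons}\le L$ can be smaller than $\Psi_c(L/9)/(36m)$, for any $c$.

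*Proof.* Reindex each group by decreasing $\kappa$. The identity ranking is compatible. Put $d_i=\#\{j>i:\kappa_j>\kappa_i\}$. Every $j$ counted here exceeds $q_i$, and $d$ is nondecreasing on each group, so $d$ is admissible.

Each counted pair contributes at least $c_i-c_j$ to the loss. For fixed $i$, the sum of these gaps is smallest when $j=q_i+1,\dots,q_i+d_i$. Hence $\mathrm{price}(d)\le\mathcal L_{cons}$.

We also have $R_\kappa(i)\le i+d_i$. So the number of samples that leave the first $r$ positions is at most

$$
n_r=\#\{i:\ i\le r<i+d_i\}. \tag{7}
$$

Equally many samples enter those positions, which gives $|E_\kappa(r)-E_{\mathrm{id}}(r)|\le n_r$. Lemma 4 in Appendix A.1 then gives $|h(r)|\le n_r$. Since $\sum_r n_r/r=\mathrm{value}(d)$, the first inequality follows from (5).

For the second inequality we must turn a vector $d$ into labels and scores. The difficulty is that the loss also charges correctly ordered pairs whose margin is too small, and the price ignores these pairs. Appendix A.3 gives a construction that controls them. ∎

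**Corollary 3.** *Suppose that $\#\{j:0<c_i-c_j\le t\}\le Bmt$ for all $i$ and all $t>0$. Then*

$$
\Delta\le(12B\ell)^{1/3}.
$$

The proof is in Appendix A.4. The hypothesis allows ties. It holds, for example, if training lasts $T$ epochs and no consistency value is shared by more than $Bm/(T-1)$ samples.

## 4 Examples

In this section, we show that the constant in Theorem 1 and the exponent in Corollary 3 are optimal.

### 4.1 Two Consistency Levels

Let $m=2n$, with $c_i=1$ for $i\le n$ and $c_i=0$ otherwise.

**The constant in Theorem 1.** Make exactly the last $n$ samples wrong. Choose all scores in a subinterval of $[0,1]$ of length less than $1/n^2$, with the wrong samples on top. Then $\delta=1$, $N=n^2$ and

$$
m\Delta=\sum_{r=1}^{2n}\frac{\min(r,2n-r)}r=2n(H_{2n}-H_n).
$$

So $m\Delta/\sqrt N\to2\ln2$. In this example $\Delta\to\ln2$ and Theorem 1 gives $\ln2$, while the right side of (1) exceeds $m/4$.

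**Smaller losses.** Let $n\le L\le n^2$. Taking $d_i=b=\lfloor L/n\rfloor$ for $i\le n$ gives $\Psi_c(L)\ge b\ln(1+n/b)$.

For an upper bound, put $\beta=2L/n$ and take any admissible $d$ of price at most $L$. The indices $i>n/2$ contribute at most $\beta$ to the value. The other indices have $d_i\le\beta$ by monotonicity, so they contribute at most

$$
\sum_{r\le2n}\frac{\min(r,\beta)}r\le\beta\Big(1+\ln\frac{2n}\beta\Big).
$$

By Theorem 2, $\omega_c(L)$ therefore has order $\ell\ln(1/\ell)$ for $9n\le L\le n^2$, where $\ell=L/m^2$. For this vector $c$, Theorem 2 detects a rate faster than the square root.

### 4.2 Evenly Spaced Consistency

Let $B\ge1$ and $c_i=1-i/(Bm)$. This vector satisfies the hypothesis of Corollary 3. Fix $1\le n\le m/2$ and make exactly the samples in $(n,2n]$ wrong.

Set $\kappa_i=c_1$ for $i\le2n$ and $\kappa_i=c_i$ otherwise. Only pairs inside $(0,2n]$ contribute to the loss, and their total is

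$$
\frac{(2n)^3-2n}{6Bm}<\frac{4n^3}{3Bm}.
$$

Perturb the first $2n$ scores within $[0,1]$ so that they are distinct, the wrong samples come first, and the loss stays below $4n^3/(3Bm)$. Then

$$
\Delta=\frac{2n(H_{2n}-H_n)}m\ge\frac nm\ge\Big(\frac34B\ell\Big)^{1/3}.
$$

Thus Corollary 3 is tight within a factor $16^{1/3}$ for every $n$. Here $\delta=1/(Bm)$, so (1) gives only $Bm^2\ell$.

## 5 Conclusion

The consistency ranking loss controls the AURC difference through its average over pairs, with no factor of the sample size. With the gap $\delta$, the sharp bound is a square root with constant $2\ln2$. Without labels, the worst case for each consistency vector is described by $\Psi_c$ up to absolute constants.

The upper bounds are deterministic and hold for every estimator, including the maximum softmax output. They also apply to held-out samples whose consistency is computed from stored checkpoints. The lower bound in Theorem 2 ranges over real-valued estimators, and we do not claim it for estimators confined to $[0,1]$. The sharpness of Theorem 1 and Corollary 3 does hold under that restriction.

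**Reproducibility Statement:** The paper contains no experiments. All proofs are given in Sections 2–4 and the Appendix.

## References

- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.
- P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 1977.
- V. Franc, D. Prusa and V. Voracek. Optimal strategies for reject option classifiers. *JMLR*, 2023.
- Y. Geifman, G. Uziel and R. El-Yaniv. Bias-reduced uncertainty estimation for deep neural classifiers. In *ICLR*, 2019.
- T. Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.
- R. Kumar and S. Vassilvitskii. Generalized distances between rankings. In *WWW*, 2010.
- C. Li, X. Hu and C. Chen. Confidence estimation using unlabeled data. In *ICLR*, 2023. arXiv:2307.10440.
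- M. Mihelich, F. Castagnos and C. Dognin. Interplay of ROC and precision-recall AUCs: Theoretical limits and practical implications in binary classification. In *ICML*, 2024.
- J. Moon, J. Kim, Y. Shin and S. Hwang. Confidence-aware learning for deep neural networks. In *ICML*, 2020.
- Y. Pu, D. Lian and E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
- J. Traub et al. Overcoming common flaws in the evaluation of selective classification systems. In *NeurIPS*, 2024.
- H. Zhou, J. Van Landeghem, T. Popordanoska and M. B. Blaschko. A novel characterization of the population area under the risk coverage curve (AURC) and rates of finite sample estimators. In *ICML*, 2025.

## A Appendix

Appendix A.1 treats ties. Appendix A.2 completes the proof of Theorem 1, Appendix A.3 completes the proof of Theorem 2, and Appendix A.4 proves Corollary 3.

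### A.1 Details of tie breaking

**Lemma 4.** *For every compatible ranking $R$ and every $r$, we have $|h(r)|\le|E_\kappa(r)-E_R(r)|$.*

*Proof.* Fix a group $(p,q]$. All compatible rankings have the same error counts $E(p)$ and $E(q)$. For $p\le r\le q$, the count $E_R(r)$ lies between

$$
E^-(r)=\max\{E(p),\,E(q)-q+r\}\quad\text{and}\quad E^+(r)=\min\{E(q),\,E(p)+r-p\}.
$$

The functions $E^-$, $E^+$ and $E_\kappa$ are integer-valued with increments in $\{0,1\}$. The same is true of their pointwise median, which equals $E(p)$ at $p$ and $E(q)$ at $q$. Some ordering of the group therefore realizes this median.

Doing this in each group gives a compatible ranking that minimizes every term $|E_\kappa(r)-E_R(r)|$ at once. Since $R_c$ minimizes the sum of these terms, it also minimizes each of them. ∎

### A.2 Detailed proof of Theorem 1

**First inequality in (6).** Fix $R_c$. Call a pair *mixed* if one sample is correct and the other is wrong. Let $W$ be the sum of $|c_x-c_y|$ over unordered mixed pairs with $(c_x-c_y)(\kappa_x-\kappa_y)<0$. Then $W\le\mathcal L_{cons}$.

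Suppose that $e_x=e_{x'}$, $R_c(x)<R_c(x')$ and $\kappa_x<\kappa_{x'}$. Exchange the two scores. This preserves $E_\kappa$, and hence $h$ and $D_c$. The sum $W$ changes only through samples $y$ of the other type whose score lies between the two exchanged scores. The contribution of such a $y$ changes from

$$
(c_x-c_y)_++(c_y-c_{x'})_+\quad\text{to}\quad(c_y-c_x)_++(c_{x'}-c_y)_+,
$$

a decrease of $c_x-c_{x'}\ge0$.

Each exchange reduces the number of inversions relative to $R_c$. After finitely many exchanges, the two rankings agree on the order of the correct samples and on the order of the wrong samples. The sum $W$ is still at most the original loss.

Now let a correct $x$ and a wrong $y$ be ordered differently by the two rankings. Suppose first that $R_c(x)<R_c(y)$. Between these two ranks, endpoints included, some correct $x'$ is immediately followed by a wrong $y'$. Then

$$
\kappa_{y'}\ge\kappa_y>\kappa_x\ge\kappa_{x'}.
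$$

Every $R_c$-predecessor of $x'$ also precedes $x'$ under $\kappa$. For correct predecessors this holds because the orders agree, and wrong predecessors precede $y'$. In addition, $y'$ precedes $x'$ under $\kappa$. Thus $R_\kappa(x')>R_c(x')$.

The sample $x'$ has the same place among the correct samples in both rankings. So $c_{x'}-c_{y'}\in D_c$, and $c_x-c_y\ge\delta$. The case $R_c(y)<R_c(x)$ follows by reversing both orders.

Hence each inverted pair adds at least $\delta$ to $W$, and there are at most $W/\delta$ inverted pairs. (If $D_c$ is empty, the argument shows that there are none.) One can pass from $R_c$ to $R_\kappa$ with one adjacent transposition per inverted pair. Each transposition changes a single count $E(r)$ by at most one. Therefore $\sum_r|h(r)|\le W/\delta$.

**Second inequality in (6).** Put $a^2=\sum_r|h(r)|$ with $a\ge0$. Note that $h(0)=h(m)=0$. Let $\phi$ be the piecewise linear interpolation of $|h|$, extended by zero beyond $m$. It is nonnegative and 1-Lipschitz, and $\int_0^\infty\phi=a^2$.

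We can write $\phi(x)=\sum_r|h(r)|\,(1-|x-r|)_+$. Each hat function is a probability density with mean $r$, so Jensen's inequality gives

$$
\sum_r\frac{|h(r)|}r\le\int_0^\infty\frac{\phi(x)}x\,dx .
$$

Let $\Lambda(x)=(a-|x-a|)_+$, which also has integral $a^2$. We claim that $\int_0^z\phi\le\int_0^z\Lambda$ for all $z\ge0$. For $z\le a$ this follows from $\phi(x)\le x$, and for $z\ge2a$ it is immediate. For $a<z<2a$ there are two cases.

- If $\phi(z)\le2a-z$, then $\phi(x)\le\min(x,2a-x)=\Lambda(x)$ on $[0,z]$.
- If $\phi(z)>2a-z$, then $\int_z^\infty\phi\ge(2a-z)^2/2=\int_z^\infty\Lambda$.

The claim holds in both cases. Integrating it against $z^{-2}\,dz$ gives

$$
\int_0^\infty\frac{\phi(x)}x\,dx\le\int_0^\infty\frac{\Lambda(x)}x\,dx=2a\ln2 .\qquad∎
$$

### A.3 Detailed proof of Theorem 2

A *block* is a set of pairs $(s,k]\times(k,n]$, where $0\le s<k<n\le m$ and $k$ is a cut. Its *rows* are the indices in $(s,k]$, and its *columns* are those in $(k,n]$. A family of blocks is *separated* if no group meets the index intervals $(s,n]$ of two different blocks.

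**Lemma 5.** *Take a separated family of blocks $Q$, with cuts $k_Q$. On each block choose real scores, possibly tied, that are nonincreasing in the row index and nonincreasing in the column index. Let $L_0$ be the sum of the losses within the index intervals of the blocks. Then for every $L'>L_0$,*

$$
m\,\omega_c(L')\ge\sum_Q\ \sum_{(i,j)\in Q:\ \kappa_i\le\kappa_j}\frac1{i+j-k_Q-1}.
$$

*Proof.* Label a group wrong if it meets the columns of some block, and correct otherwise. By separation, all rows are correct. Labels are constant on groups, so all compatible rankings have the same AURC as the identity ranking.

Partition the indices into pieces: the index intervals of the blocks, and the remaining singletons. Give each singleton score zero. Add a constant to each piece so that its scores exceed all scores in later pieces by more than $c_1-c_m$. Pairs from different pieces then keep their order and have zero loss.

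Finally, add $\varepsilon(me_i-i)$ to each $\kappa_i$. For small $\varepsilon>0$, the scores are distinct and the loss is below $L'$. Rows keep their relative order, and so do columns. A column $j$ overtakes a row $i$ of its block exactly when $\kappa_i\le\kappa_j$ held originally.

If column $j$ overtakes $t$ rows, these are the last $t$ rows of its block, and its new rank is $j-t$. By (4), this increases $m\cdot\mathrm{AURC}$ by

$$
\sum_{r=j-t}^{j-1}\frac1r=\sum_{i=k_Q-t+1}^{k_Q}\frac1{i+j-k_Q-1}.
$$

No other wrong sample changes rank. ∎

We now prove $\Psi_c(L)\le36\,m\,\omega_c(9L)$. We may assume $\Psi_c(L)>0$, so that $L>0$. Let $d$ attain the maximum in (2), and put

$$
Z=\{(i,j):q_i<j\le q_i+d_i\}.
$$

Then $\sum_{(i,j)\in Z}(c_i-c_j)\le L$. Define the *weight* of a set $S$ of pairs as $w(S)=\sum_{(i,j)\in S}1/j$, and let $V=w(Z)>0$.

Call a term $(G,j)$ of (3) *long* if $t(G,j)>j/2$. Let $U$ be the total value of the long terms. Any other term, with $t=t(G,j)$, has value at most $t/(j-t)\le2t/j$. Therefore

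$$
\Psi_c(L)\le U+2V. \tag{8}
$$

Step 1 bounds $U$, and Steps 2–4 bound $V$.

**Step 1: long terms.** Consider a group $G=(p,q]$ that has a long term. Since $t(G,j)$ is nonincreasing in $j$, its long terms are $j=q+1,\dots,q+b$ for some $b\ge1$. For these $j$ we have $q-p\ge t(G,j)>j/2$. It follows that

$$
q>2p,\qquad q+b<2q,\qquad t(G,j)>|G|/2 .
$$

Put $b'=\lceil b/2\rceil$ and $v=c_q-c_{q+b'}$. On the block $G\times(q,q+b']$, give each row the score $c_q$ and each column $j$ the score $c_j+v$. Every column scores at least as high as every row.

Only row-column pairs contribute to the loss, and each contributes $v$. The loss is thus $|G|b'v$. The long terms with $j\ge q+b'$ number at least $b'$, so they have total price at least $|G|b'v/2$. Hence the losses of all these blocks add up to at most $2L$.

The contribution of the block in Lemma 5 is $\sum_{u=1}^{b'}\sum_{i\in G}1/(i+u-1)$. The inner sum decreases with $u$, so this is at least half the value of the long terms of $G$.

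List the groups that have long terms in increasing order as $(p^{(l)},q^{(l)}]$. Block $l$ ends before $2q^{(l)}$, and

$$
2q^{(l)}\le2p^{(l+1)}<q^{(l+1)}.
$$

Block $l+2$ starts after the group boundary $q^{(l+1)}$. So the odd-numbered blocks are separated, and so are the even-numbered blocks. Applying Lemma 5 to the better family gives

$$
U\le4m\,\omega_c(9L). \tag{9}
$$

**Step 2: a separated family with many cheap pairs.** Put $\tau=2L/V$. Call a pair $i\le j$ *cheap* if

$$
c_i-c_j\le\min\{L,\ \tau/j\}.
$$

This property is hereditary: if $(i,j)$ is cheap and $i\le i'\le j'\le j$, then $(i',j')$ is cheap.

Let $F$ be the set of cheap pairs with $c_i>c_j$. Every pair in $Z$ has gap at most $L$, so a pair in $Z\setminus F$ satisfies $1/j<(c_i-c_j)/\tau$. Thus $w(Z\setminus F)\le L/\tau=V/2$, and $w(F)\ge V/2$.

Partition the indices from left to right into intervals $I_1,I_2,\dots$. Each interval is the longest available run of whole groups whose first and last indices form a cheap pair. A single group always qualifies.

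A cheap pair that starts in $I_l$ ends in $I_l\cup I_{l+1}\cup I_{l+2}$. Otherwise, by heredity, $I_{l+1}$ could have been extended. So the blocks $I_l\times(I_{l+1}\cup I_{l+2})$ cover all pairs of $F$ that do not lie within one interval. Here intervals past the end are empty, and empty blocks are omitted. Splitting these blocks by $l \bmod 3$ gives three separated families.

Next consider one interval $I_l=(s,n]$. For a group boundary $k$ with $s\le k\le n$, put

$$
g(k)=(k-s)\sum_{k<j\le n}\frac1j .
$$

This is the weight of $(s,k]\times(k,n]$, which is a subset of $F$. Let $(k_1,k_2]$ be the group with $k_1<(s+n)/2\le k_2$. We split the pairs $(i,j)\in F$ within $I_l$ into three classes.

- Pairs with $k_1<j\le k_2$ have $i\le k_1$, so their weight is at most $g(k_1)$.
- Pairs with $j>k_2$ have weight at most $(n-s)\sum_{k_2<j\le n}1/j\le2g(k_2)$.
- Pairs with $j\le k_1$ occur only if $k_1>s$. Their weight is at most $\sum_{s<j\le k_1}(j-s)/j\le(k_1-s)^2/k_1$. Since $n\ge2k_1-s$, we have $g(k_1)\ge(k_1-s)^2/(2k_1)$. So their weight is at most $2g(k_1)$.

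The total is at most $5\max\{g(k_1),g(k_2)\}$. In each interval where this is positive, choose the better of the two blocks. These form a fourth separated family.

Let $w_1,\dots,w_4$ be the weights of the parts of $F$ covered by the four families. We have shown that

$$
V/2\le w_1+w_2+w_3+5w_4 .
$$

Hence some family covers weight at least $V/16$. Fix this family.

**Step 3: trimming.** In each block, delete the rows and columns that contain no cheap pair of the block. By heredity, what remains is empty or is a block with the same cut $k$. No covered pair of $F$ is lost, and

$$
(i,k+1)\text{ and }(k,j)\text{ are cheap for every row }i\text{ and column }j. \tag{10}
$$

Suppose some remaining block has $1/(k+1)\ge V/16$. Use only the block $\{(k,k+1)\}$, with equal scores. Its loss is at most $L$ by (10), so Lemma 5 gives $m\,\omega_c(9L)\ge1/k\ge V/16$. This is the bound (13) that we are aiming for. From now on, assume that $1/(k+1)<V/16$ for every block.

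Let $P$ be the set of pairs in the blocks with $j(c_i-c_j)\le3\tau$. It contains all covered pairs of $F$, so $w(P)\ge V/16$. Shrink the family by repeating any of these operations, updating $P$ each time:

- delete the first row of a block with at least two rows;
- delete the last column of a block with at least two columns;
- delete a block that consists of one pair.

Within a block, the weight of $P$ in a row is nondecreasing in the row index. Its weight in a column is nonincreasing in the column index. So each of the first two operations removes at most half of $w(P)$. The third removes less than $V/16$. Stop just before $w(P)$ would fall below $V/16$. Then

$$
V/16\le w(P)<V/8. \tag{11}
$$

The family is still separated, and (10) still holds.

Let $P^+$ be the set of pairs in the final blocks with $j(c_i-c_j)\le6\tau$. We claim that

$$
w(P^+)\le6\,w(P). \tag{12}
$$

It suffices to check this for one row $i$ of a block with cut $k$. If $c_i=c_k$, the whole row lies in $P$ by (10). Otherwise put $J=\tau/(c_i-c_k)$. By (10), $J\ge k+1$, and every column $j\le2J$ satisfies

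$$
j(c_i-c_j)=j(c_i-c_k)+j(c_k-c_j)\le2\tau+\tau .
$$

So $P$ contains either the whole row or at least its first $\lfloor2J\rfloor-k\ge J$ entries. On the other hand, every entry of the row in $P^+$ has $j\le6J$. Since the weights $1/j$ decrease along the row, (12) follows.

**Step 4: the scores.** On each block, set

$$
\kappa_i=2c_i\ \text{ for rows},\qquad \kappa_j=2c_j+\frac{6\tau}j\ \text{ for columns}.
$$

These scores are nonincreasing on each side of the cut. Two samples on the same side have a score gap at least as large as their consistency gap, so they contribute no loss. A row-column pair contributes

$$
\Big(\frac{6\tau}j-(c_i-c_j)\Big)_+ ,
$$

which is at most $6\tau/j$ and vanishes outside $P^+$. By (11) and (12), the total loss is at most

$$
6\tau\,w(P^+)\le36\tau\,w(P)<36\cdot\frac{2L}V\cdot\frac V8=9L .
$$

A row-column pair has $\kappa_i\le\kappa_j$ exactly when it lies in $P$. Since $i+j-k-1<j$, Lemma 5 gives $m\,\omega_c(9L)\ge w(P)$. Hence

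$$
V\le16\,m\,\omega_c(9L). \tag{13}
$$

Combining (8), (9) and (13) gives $\Psi_c(L)\le(4+32)\,m\,\omega_c(9L)$. ∎

### A.4 Proof of Corollary 3

Put $L=\mathcal L_{cons}$ and $M=BmL$. If $L=0$, then $\Psi_c(L)=0$ and Theorem 2 gives $\Delta=0$. So assume $L>0$, and let $d$ attain the maximum in (2).

Applying the hypothesis with $t=c_i-c_{q_i+u}$ gives $u\le Bm\,(c_i-c_{q_i+u})$. Hence $\sum_i\sum_{u=1}^{d_i}u\le M$.

Define $n_r$ from $d$ by (7). It counts the pairs $(i,u)$ with $1\le u\le d_i$ and $i+u-1=r$. These pairs have distinct values $u\in\{1,\dots,r\}$. Therefore $n_r\le r$ and $\sum_rn_r^2/2\le M$.

For $a>0$ and $x>0$, let

$$
\psi(x)=\max_{0\le t\le x}\Big(\frac tx-\frac{t^2}{2a^2}\Big)=
\begin{cases}1-x^2/(2a^2),&x\le a,\\ a^2/(2x^2),&x\ge a.\end{cases}
$$

This function is decreasing, and $\int_0^\infty\psi=4a/3$. Thus

$$
\Psi_c(L)=\sum_r\frac{n_r}r\le\frac M{a^2}+\sum_{r\ge1}\psi(r)\le\frac M{a^2}+\frac{4a}3 .
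$$

Choosing $a^3=3M/2$ gives $\Psi_c(L)\le(12M)^{1/3}$. By Theorem 2,

$$
\Delta\le\frac{(12BmL)^{1/3}}m=(12B\ell)^{1/3}.\qquad∎
$$
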